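# Dimension-Free Quadratic Convergence of Conjugate Direction Methods to the Analytic Center of a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\omega$ be the analytic center of an $n$-dimensional polytope, and let $v$ be at distance $\epsilon\le1/6$ from $\omega$ in the norm given by the Hessian of the logarithmic potential at $\omega$. Kojima, Megiddo and Mizuno proved that $n$ exact line searches from $v$, along directions conjugate with respect to the Hessian at $v$, end within $23\sqrt n\,\epsilon^2$ of $\omega$. We improve this bound to $7\epsilon^2$. We also prove the bound $22\epsilon^2$, or $9\epsilon^2$ if $\epsilon\le1/20$, for a full-memory conjugate gradient method with exact line searches, whose directions are built from gradients alone. The order $\epsilon^2$ is best possible. No bound of this kind holds for the Fletcher–Reeves, Polak–Ribière or Hestenes–Stiefel methods, even when $n=3$. For general self-concordant functions, the method with fixed directions loses a factor of exact order $\log n$ in the worst case.

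*Keywords:* Polytope; Analytic center; Interior-point method; Conjugate direction method; Conjugate gradient method

## 1. INTRODUCTION

Consider a polytope $P=\{x\in R^n: s_i(x)\ge0\ (i=1,\dots,m)\}$, where $s_i(x)=a_i^Tx-b_i$. Suppose that the set $P_{\rm int}$ on which all the $s_i$ are positive is nonempty and bounded. The potential function
$$F(x)=-\sum_{i=1}^m\log s_i(x)$$
has a unique minimizer $\omega\in P_{\rm int}$, the analytic center of $P$. Each $x\in P_{\rm int}$ determines a norm $\|\xi\|_x=(\xi^T\nabla^2F(x)\xi)^{1/2}$. Throughout, $v\in P_{\rm int}$ is a starting point and
$$\epsilon=\|v-\omega\|_\omega .$$

For small $\epsilon$, one Newton step from $v$ reduces the distance to $O(\epsilon^2)$, with an absolute constant. This fact underlies Renegar's path-following algorithm for linear programming [9]. Kojima, Megiddo and Mizuno [3] asked whether conjugate direction and conjugate gradient methods can do as well. They studied the following scheme.

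**Conjugate Direction Method (One Cycle)**

*Step 0:* Put $y^0=v$.

*Step k* $(k=1,\dots,n)$: Choose $d^k\ne0$, and let $y^k=y^{k-1}+\nu_kd^k$ minimize $F$ on the line through $y^{k-1}$ with direction $d^k$.

Their directions are fixed in advance and satisfy
$$(d^j)^T\nabla^2F(v)\,d^k=0\qquad(j<k).\tag{1}$$

**THEOREM 1.1** (Theorem 1.2 of [3]) *If (1) holds and $\epsilon\le1/6$, then $\|y^n-\omega\|_\omega\le23\sqrt n\,\epsilon^2$.*

This guarantees progress only when $\epsilon=O(1/\sqrt n)$, and we know of no later improvement. Our first main result removes the dimension.

**THEOREM 1.2** *If (1) holds and $\epsilon\le1/6$, then $\|y^n-\omega\|_\omega\le7\epsilon^2$.*

Condition (1) requires the Hessian at $v$. The problem left open in [3, Section 4] is to obtain a similar bound when the directions are generated adaptively, as in conjugate gradient methods. To address it, write $g^k=\nabla F(y^k)$ and replace (1) by
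$$(d^j)^TH_j\,d^k=0\quad(j<k),\qquad H_j=\int_0^1\nabla^2F\big(y^{j-1}+\tau(y^j-y^{j-1})\big)\,d\tau .\tag{2}$$
Since $g^j-g^{j-1}=\nu_jH_jd^j$, this condition can be enforced with gradients only.

**Full-Memory Conjugate Gradient Method (One Cycle)**

At Step $k$ above, let $d^k$ be the orthogonal projection of $-g^{k-1}$ onto the orthogonal complement of $\{g^j-g^{j-1}:j<k\}$. If this projection vanishes, stop and put $y^n=y^{k-1}$.

This method is classical; see Zoutendijk [12] and Pearson [8]. On a strictly convex quadratic function it produces the usual conjugate gradient iterates. Our second main result is:

**THEOREM 1.3** *Suppose that (2) holds, or that $y^n$ is produced by the Full-Memory Conjugate Gradient Method. Then*
$$\|y^n-\omega\|_\omega\le9\epsilon^2\quad\text{if }\epsilon\le1/20,\qquad \|y^n-\omega\|_\omega\le22\epsilon^2\quad\text{if }\epsilon\le1/6 .$$

Asymptotic $n$-step convergence rates for methods of this type have long been known [2,5,10], with neighborhoods and constants that depend on the objective function. The point of Theorem 1.3 is that both are absolute. Vladu [11] gave a different gradient-only interior point method. It maintains a preconditioner and stays within distance $O(1/\sqrt n)$ of the central path.

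Section 2 proves the inequality on which both theorems rest, and Section 3 proves the theorems. Section 4 shows that the exponent 2 is optimal, that the usual short recurrences cannot replace full memory, and that self-concordance alone does not give a dimension-free bound.

## 2. BASIC ANALYSIS

### 2.1. Symbols and Notation

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the Euclidean and spectral norms. Products, quotients and functions of vectors in $R^m$ are taken componentwise, and $\mathbf 1$ is the vector of ones. For a vector $z$ and an index set $I$, the vector $z_I$ agrees with $z$ on $I$ and is zero elsewhere.

As in [3], let $U_x$ be the $n\times m$ matrix with columns $a_i/s_i(x)$. Then
$$\nabla F(x)=-U_x\mathbf 1,\qquad \|\xi\|_x=\|U_x^T\xi\|,\qquad s(y)/s(x)=\mathbf 1+U_x^T(y-x).$$
Put $\rho=U_\omega^T(v-\omega)$, so that $\|\rho\|=\epsilon$. Since $U_\omega^T\xi=(\mathbf 1+\rho)\,U_v^T\xi$, we have
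$$(1-\epsilon)\|\xi\|_v\le\|\xi\|_\omega\le(1+\epsilon)\|\xi\|_v .\tag{3}$$

For a cycle of the method, define
$$\alpha_k=U_v^Td^k,\qquad t^k=U_v^T(y^k-v)=\sum_{j\le k}\nu_j\alpha_j,\qquad w^k=\frac{\mathbf 1}{\mathbf 1+t^k}=\frac{s(v)}{s(y^k)} .$$
Let $A_l$ be the matrix with columns $\alpha_1,\dots,\alpha_l$, and put $A=A_n$ and $\sigma=\|\nu\|$. We will use the identities
$$(g^k)^Td^j=-\langle\alpha_j,w^k\rangle,\qquad \langle\alpha_k,w^k\rangle=0,\qquad w^j-w^k=w^jw^k(t^k-t^j).\tag{4}$$
The middle one expresses the exactness of the line search.

### 2.2. Products of Partial Sums

Call a finite sequence $(u^k)$ in $R^m$ a *chain of size $\eta$* if $u^k=Cz_{I_k}$, where the matrix $C$ and the vector $z$ satisfy $\|C\|\,\|z\|\le\eta$ and the sets $I_k$ are totally ordered by inclusion. For example, $(t^k)$, $(t^{k-1})$, $(t^n-t^k)$ and the constant sequence $(t^n)$ are chains of size $\|A\|\sigma$.

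Estimates involving partial sums often lose a logarithm, because triangular truncation of matrices does [4]. We show that no such loss occurs for a product of two or more chains. The first lemma expands a chain in the basis familiar from the Karhunen–Loève expansion of Brownian motion. Measuring time by accumulated mass is an idea taken from Christ and Kiselev [1].

In this subsection $p$ and $q$ range over the odd positive integers, and $\lambda_p=2\sqrt2/(\pi p)$. Note that $\sum_p\lambda_p^2=1$.

**LEMMA 2.1** *If $(u^k)$ is a chain of size $1$, then there are vectors $c_p\in R^m$ and numbers $\theta_{pk}\in[-1,1]$ such that*
$$u^k=\sum_p\lambda_p\theta_{pk}c_p,\qquad \|c_p\|\le1,\qquad \sum_p(c_p)_i^2\le1\quad(i=1,\dots,m).$$
*The series converges absolutely.*

*Proof* The case $z=0$ is trivial. Otherwise, by rescaling, deleting zero entries and reordering, we may assume that $\|z\|=1$, that $\|C\|\le1$, that every $z_j$ is nonzero, and that every $I_k$ is an initial segment of the indices.

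Divide $[0,1]$ into consecutive intervals $J_j$ of lengths $z_j^2$. For $\varphi\in L^2[0,1]$, define
$$(V\varphi)_j=\frac1{z_j}\int_{J_j}\varphi .$$
By the Cauchy–Schwarz inequality, $V$ is a contraction. It maps the indicator function of $[0,\tau_k]$ to $z_{I_k}$, where $\tau_k=\|z_{I_k}\|^2$.

The functions $\varphi_p(\tau)=\sqrt2\cos(p\pi\tau/2)$ form an orthonormal basis of $L^2[0,1]$. In this basis the indicator function has coefficients $\lambda_p\sin(p\pi\tau_k/2)$. Hence the expansion holds with $\theta_{pk}=\sin(p\pi\tau_k/2)$ and $c_p=CV\varphi_p$.

Clearly $\|c_p\|\le1$. Each functional $\varphi\mapsto(CV\varphi)_i$ has norm at most 1, so Bessel's inequality gives $\sum_p(c_p)_i^2\le1$. In particular $\sum_p\lambda_p|(c_p)_i|\le1$. ∎

**LEMMA 2.2** *Let $r\ge2$, let $(u_1^k),\dots,(u_r^k)$ be chains of sizes $\eta_1,\dots,\eta_r$, and let $B$ be a matrix with columns $B_k\in R^m$. Then*
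$$\Big(\sum_k\langle B_k,\,u_1^k\cdots u_r^k\rangle^2\Big)^{1/2}\le2\,\|B\|\,\eta_1\cdots\eta_r .$$

*Proof* By homogeneity we may take all sizes equal to 1. Expand the $j$th chain by Lemma 2.1, with vectors $c^j_p$. If $c\in R^m$ and $|\theta_k|\le1$, then the vector with entries $\theta_k\langle B_k,c\rangle$ has norm at most $\|B\|\,\|c\|$. By the triangle inequality, it therefore suffices to prove
$$\sum_{p_1,\dots,p_r}\lambda_{p_1}\cdots\lambda_{p_r}\,\|c^1_{p_1}\cdots c^r_{p_r}\|\le2 .\tag{5}$$

For every $c\in R^m$, Lemma 2.1 gives
$$\sum_p\|c\,c^j_p\|^2\le\|c\|^2,\qquad\text{and hence}\qquad\sum_p\lambda_p\|c\,c^j_p\|\le\|c\| .\tag{6}$$
Applying the second inequality $r-2$ times reduces (5) to the case $r=2$.

Put $M_{pq}=\|c^1_pc^2_q\|$. By the first inequality in (6), every row and every column of $(M_{pq})$ has Euclidean norm at most 1. Also,
$$\sum_{q>p}\frac1{q^2}\le\sum_{q>p}\frac1{(q-1)(q+1)}=\frac1{2(p+1)} .$$
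Two applications of the Cauchy–Schwarz inequality now give
$$\frac{M_{pp}}p+\sum_{q>p}\frac{M_{pq}+M_{qp}}q\le\frac{M_{pp}}p+\sqrt{\frac2{p+1}}\sqrt{1-M_{pp}^2}\le\sqrt{\frac1{p^2}+\frac2{p+1}}\le\sqrt{\frac2p}.$$
Grouping the terms of (5) by their smaller index, we obtain
$$\sum_{p,q}\lambda_p\lambda_qM_{pq}\le\frac{8\sqrt2}{\pi^2}\sum_pp^{-3/2}\le\frac{8\sqrt2}{\pi^2}\Big(1+\frac12\int_2^\infty x^{-3/2}dx\Big)=\frac{8(\sqrt2+1)}{\pi^2}<2 .$$
The comparison with the integral uses the convexity of $x^{-3/2}$. ∎

**COROLLARY 2.3** *Let $(u_1^k)$ and $(u_2^k)$ be chains of sizes $\eta_1$ and $\eta_2$, and let $(t_1^k),\dots,(t_j^k)$ be chains of size $\eta<1$. Then*
$$\bigg(\sum_k\Big\langle B_k,\frac{u_1^ku_2^k}{(\mathbf 1+t_1^k)\cdots(\mathbf 1+t_j^k)}\Big\rangle^2\bigg)^{1/2}\le\frac{2\|B\|\eta_1\eta_2}{(1-\eta)^j}.$$

*Proof* Expand each reciprocal in a geometric series and apply Lemma 2.2 to each term. ∎

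### 2.3. Level Sets and Step Lengths

Put
$$\delta=\frac{\epsilon}{\sqrt{1-\epsilon}},\qquad r^k=\frac{s(y^{k-1})}{s(y^k)}=\frac{w^k}{w^{k-1}} .$$
The next lemma holds for arbitrary directions.

**LEMMA 2.4** *If $\epsilon<1$, then*
$$\|y^k-\omega\|_\omega\le\frac{\epsilon}{1-\epsilon}\quad(k=0,\dots,n),\tag{7}$$
$$\sum_{k=1}^n\sum_{i=1}^m\frac{(r_i^k-1)^2}{\max\{1,r_i^k\}}\le\delta^2 .\tag{8}$$

*Proof* The function $h(r)=r-1-\log r=\int_1^r(u-1)u^{-1}du$ satisfies
$$\frac{(r-1)^2}{\max\{1,r\}}\le2h(r)\le\frac{(r-1)^2}{\min\{1,r\}} .\tag{9}$$
Whenever $\nabla F(y)^T(x-y)=0$, we have
$$F(x)-F(y)=\sum_ih\big(s_i(x)/s_i(y)\big).$$

Take $y=\omega$ and put $D=\|y^k-\omega\|_\omega$. By (9),
$$\frac{D^2}{1+D}\le2\big(F(y^k)-F(\omega)\big)\le2\big(F(v)-F(\omega)\big)\le\delta^2 .$$
The left side increases with $D$ and equals $\delta^2$ at $D=\epsilon/(1-\epsilon)$. This proves (7).

Next take $x=y^{k-1}$ and $y=y^k$, and sum over $k$. By (9), the left side of (8) is at most $2(F(v)-F(y^n))\le\delta^2$. ∎

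## 3. PROOFS OF THE MAIN THEOREMS

Rescaling the directions does not change the points $y^k$, so we may normalize them as convenient. Write $D=\|y^n-\omega\|_\omega$.

### 3.1. Fixed Directions

Assume (1) and $\epsilon\le1/6$, so that $\delta<0.183$. Normalize $\|d^k\|_v=1$. Then the $\alpha_k$ are orthonormal, and $(t^k)$ is a chain of size $\sigma$.

Since $1+t_i^k\le1+\sigma$ for all $i$ and $k$,
$$\frac{(r_i^k-1)^2}{\max\{1,r_i^k\}}=\frac{(t_i^k-t_i^{k-1})^2}{(1+t_i^k)\max\{1+t_i^k,\,1+t_i^{k-1}\}}\ge\frac{(t_i^k-t_i^{k-1})^2}{(1+\sigma)^2}.$$
Summing and using (8), we get $\sigma/(1+\sigma)\le\delta$. Hence
$$\sigma\le\frac\delta{1-\delta}<1,\qquad\frac{\sigma^2}{1-\sigma}\le\frac{\delta^2}{(1-\delta)(1-2\delta)} .\tag{10}$$

Let $\psi(t)=t^2/(\mathbf 1+t)$. For $x\in P_{\rm int}$ and $t=U_v^T(x-v)$, the identity $\mathbf 1/(\mathbf 1+t)=\mathbf 1-t+\psi(t)$ gives
$$\nabla F(x)^Td^k=\langle\alpha_k,\,t-\mathbf 1-\psi(t)\rangle .$$
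This quantity vanishes at $x=y^k$ and at $x=\omega$. Put $t^*=U_v^T(\omega-v)$. Subtracting the two equations and using $\langle\alpha_k,t^k\rangle=\langle\alpha_k,t^n\rangle$, we find
$$\langle\alpha_k,t^n-t^*\rangle=\langle\alpha_k,\psi(t^k)\rangle-\langle\alpha_k,\psi(t^*)\rangle\qquad(k=1,\dots,n).\tag{11}$$

The left sides of (11) are the coordinates of $y^n-\omega$ in the $\|\cdot\|_v$-orthonormal basis $d^1,\dots,d^n$. The factor $\sqrt n$ in [3] comes from bounding the errors of the $n$ line searches one at a time. Corollary 2.3 bounds them together:
$$\Big(\sum_k\langle\alpha_k,\psi(t^k)\rangle^2\Big)^{1/2}\le\frac{2\sigma^2}{1-\sigma}.$$
Moreover $t^*=-\rho/(\mathbf 1+\rho)$, so $\psi(t^*)=\rho^2/(\mathbf 1+\rho)$ and $\|\psi(t^*)\|\le\delta^2$. By (3), (10) and (11),
$$D\le\frac{1+\epsilon}{1-\epsilon}\Big(1+\frac2{(1-\delta)(1-2\delta)}\Big)\epsilon^2\le\frac75\Big(1+\frac2{0.517}\Big)\epsilon^2\le7\epsilon^2 .\tag{12}$$
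This proves Theorem 1.2. ∎

### 3.2. Adaptive Directions

We first check that the Full-Memory Conjugate Gradient Method is an instance of (2). If its direction $d^j$ is nonzero, then $(g^{j-1})^Td^j=-\|d^j\|^2<0$, so $\nu_j\ne0$. Orthogonality to $g^j-g^{j-1}$ is then the same as orthogonality to $H_jd^j$.

Suppose the method stops at Step $k$. Then $g^{k-1}$ lies in the span of $H_1d^1,\dots,H_{k-1}d^{k-1}$. Complete the cycle with any nonzero directions satisfying (2), which is possible because each is subject to fewer than $n$ linear conditions. These directions are orthogonal to $g^{k-1}$, so all the added steps are zero. It thus suffices to treat (2).

If $1/20<\epsilon\le1/6$, then (7) already gives $D\le\epsilon^2/(\epsilon(1-\epsilon))\le22\epsilon^2$. From now on let $\epsilon\le1/20$.

Integration gives $H_k=U_v\,{\rm diag}(w^{k-1}w^k)\,U_v^T$. Normalize $(d^k)^TH_kd^k=1$. Then
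$$\langle w^{k-1}w^k,\alpha_k^2\rangle=1,\qquad\langle w^{k-1}w^k,\alpha_k\alpha_j\rangle=0\quad(j>k).\tag{13}$$
By (8), $r_i^k\ge1-\delta$. Also $\nu_k^2=\sum_i(r_i^k-1)^2/r_i^k$, so a second use of (8) gives $\sigma^2\le\delta^2/(1-\delta)$. Define
$$\eta=\tfrac54\sigma,\qquad\kappa=\frac{4\eta}{(1-\eta)^3}.$$
From $\epsilon\le1/20$ we obtain
$$\delta\le0.0513,\quad\sigma^2\le1.11\epsilon^2,\quad\eta\le0.066,\quad(1-\eta)^3\ge0.814,\quad\kappa\le0.325 .\tag{14}$$

The $\alpha_k$ are no longer orthonormal. The next lemma shows that they nevertheless form a well-conditioned system, however large $n$ is.

**LEMMA 3.1** *For every $z\in R^n$, we have $0.7\|z\|\le\|Az\|\le\frac54\|z\|$.*

*Proof* Fix $l\le n$ and $z\in R^l$. For $k=0,\dots,l$ put
$$u^k=\sum_{j=k+1}^lz_j\alpha_j,\qquad E_k=\|w^ku^k\|^2 .$$
Thus $E_0=\|A_lz\|^2$ and $E_l=0$. By (13),
$$\langle w^{k-1}w^k,(u^{k-1})^2-(u^k)^2\rangle=z_k^2 .$$
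By (4), $w^{k-1}-w^k=\nu_k\alpha_kw^{k-1}w^k$. Combining these two facts gives
$$E_{k-1}-E_k=z_k^2+\nu_kQ_k,\qquad Q_k=\big\langle\alpha_k,\;w^{k-1}w^k\big(w^{k-1}(u^{k-1})^2+w^k(u^k)^2\big)\big\rangle .\tag{15}$$

Suppose that $l'\le l$ and $\|A_{l'}\|\le5/4$. For $1\le k\le l'$, the sequences $(t^{k-1})$ and $(t^k)$ are chains of size $\eta$, while $(u^{k-1})$ and $(u^k)$ are chains of size $\|A_l\|\,\|z\|$. Apply Corollary 2.3, with $B=A_{l'}$, to each of the two terms of $Q_k$. The Cauchy–Schwarz inequality then yields
$$\Big|\sum_{k\le l'}\nu_kQ_k\Big|\le\sigma\cdot\frac{4\cdot\frac54\,\|A_l\|^2\|z\|^2}{(1-\eta)^3}=\kappa\|A_l\|^2\|z\|^2 .\tag{16}$$

We prove $\|A_l\|\le5/4$ by induction on $l$, starting from the empty matrix $A_0$. Assume the bound for $l-1$. Since $w^{l-1}\le w^l/(1-\delta)$ componentwise, (13) gives
$$E_{l-1}=z_l^2\|w^{l-1}\alpha_l\|^2\le\frac{z_l^2}{1-\delta}.$$
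Sum (15) over $k\le l-1$ and apply (16) with $l'=l-1$. This gives
$$\|A_lz\|^2\le\Big(\frac1{1-\delta}+\kappa\|A_l\|^2\Big)\|z\|^2 .$$
Maximizing over unit vectors $z$ and using (14), we conclude that
$$\|A_l\|^2\le\frac1{(1-\delta)(1-\kappa)}\le\frac1{0.9487\cdot0.675}<\frac{25}{16}.$$
This completes the induction.

Finally, take $l=l'=n$. Then (15) and (16) give $\|Az\|^2\ge(1-\frac{25}{16}\kappa)\|z\|^2\ge0.49\|z\|^2$. ∎

We now estimate the final gradient. Put $\gamma_k=(g^n)^Td^k$. By (4),
$$\gamma_k=\langle\alpha_k,w^k-w^n\rangle=\langle\alpha_k,w^kw^n(t^n-t^k)\rangle .$$
By (13), $\langle\alpha_k,w^kw^{k-1}(t^n-t^k)\rangle=0$. Subtracting this and using (4) again, we obtain the exact formula
$$\gamma_k=-\big\langle\alpha_k,\;w^{k-1}w^kw^n\,(t^n-t^k)(t^n-t^{k-1})\big\rangle .$$
By Lemma 3.1, all the chains in this formula have size $\eta$. Corollary 2.3 and (14) therefore give
$$\|\gamma\|\le\frac{2\cdot\frac54\,\eta^2}{(1-\eta)^3}\le5.4\,\epsilon^2 .$$

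Lemma 3.1 also shows that the $d^k$ form a basis. Write $y^n-\omega=\sum_kz_kd^k$. By that lemma and (3),
$$0.7\|z\|\le\|y^n-\omega\|_v\le\frac D{1-\epsilon}.$$
Let $\hat\rho=U_\omega^T(y^n-\omega)$, so that $\|\hat\rho\|=D$. Since $\nabla F(\omega)=0$,
$$\frac{D^2}{1+D}\le\sum_i\frac{\hat\rho_i^2}{1+\hat\rho_i}=(g^n)^T(y^n-\omega)=\langle\gamma,z\rangle\le\frac{5.4\,\epsilon^2D}{0.7(1-\epsilon)} .$$
By (7), $1+D\le1/(1-\epsilon)$. Hence $D\le5.4\,\epsilon^2/(0.7\cdot0.95^2)\le9\epsilon^2$. This proves Theorem 1.3. ∎

## 4. LIMITS OF THE MAIN THEOREMS

In this section $e_k$ denotes the $k$th coordinate vector.

### 4.1. The Order of Convergence

**PROPOSITION 4.1** *For every $n\ge2$, and for either condition (1) or (2), there are a polytope, starting points with $\epsilon\to0$, and directions satisfying that condition, such that $\|y^n-\omega\|_\omega/\epsilon^2\to1/\sqrt6$.*

*Proof* Let $T$ be the triangle $1+2x_1\ge0$, $1-x_1\pm x_2\ge0$. Its analytic center is $0$, and $\nabla^2F(0)={\rm diag}(6,2)$. Near $0$,
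$$\partial_1F=6x_1+2x_2^2+O(x_1^2+|x_1|x_2^2+x_2^4),\qquad\partial_2F=\frac{2x_2}{(1-x_1)^2-x_2^2}.$$

Take $v=(0,a)$ with $a\downarrow0$, so that $\epsilon^2=2a^2$, and let $d^1=e_1$. By (7), all the iterates are $O(a)$. The first search gives $y^1=(-a^2/3+O(a^4),\,a)$.

On the segment from $v$ to $y^1$, we have $\partial_{11}F=6+O(a^2)$ and $\partial_{12}F=4a+O(a^3)$. Under either condition we may therefore take $d^2=(-2a/3+O(a^3),\,1)$.

It follows that $y_1^2=O(a^2)$, and the equation $(g^2)^Td^2=0$ gives $y_2^2=O(a^3)$. Thus $\nu_2=-a+O(a^3)$ and
$$y^2=\big(a^2/3+O(a^4),\;O(a^3)\big).$$
This proves the claim for $n=2$. For $n>2$, use $T\times[-1,1]^{n-2}$, start at zero in the added coordinates, and take $d^k=e_k$ for $k\ge3$. ∎

### 4.2. Short Recurrences

The usual nonlinear conjugate gradient methods take $d^1=-g^0$ and $d^{k+1}=-g^k+\beta_kd^k$. With exact line searches, the Fletcher–Reeves, Polak–Ribière and Hestenes–Stiefel formulas all give $\beta_1=\|g^1\|^2/\|g^0\|^2$.

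**PROPOSITION 4.2** *Let $0<\epsilon\le1/6$ and $c<1$. There are a polytope in $R^3$ defined by five inequalities and a point $v$ with $\|v-\omega\|_\omega=\epsilon$ such that the recurrence above, with this $\beta_1$ and any $\beta_2$, gives $\|y^3-\omega\|_\omega\ge c\epsilon$.*

*Proof* Let $P=T\times[-1,1]$ and $v=(0,a,b)$, where $a,b>0$ and $2a^2+2b^2=\epsilon^2$. Mark with bars the planar run of Proposition 4.1 under (2). Fix $a$ so small that $\bar y^2\ne0$ and $\sqrt2\,b>c\epsilon$.

Let $M={\rm diag}(1,\theta,\theta^2)$ with $\theta>0$, and run the method on the polytope $M^{-1/2}P$ from $M^{-1/2}v$. This change of variables preserves the local norms. In the original coordinates the recurrence reads
$$d^1=-Mg^0,\qquad d^{k+1}=-Mg^k+\beta_kd^k,\qquad\beta_1=\frac{(g^1)^TMg^1}{(g^0)^TMg^0}.$$
Let $\theta\to0$. We use the fact that the minimizer on a line depends continuously on the base point and the nonzero direction.

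Since $g_1^0=2a^2/(1-a^2)\ne0$, the direction $d^1$ tends to a nonzero multiple of $e_1$. Hence $y^1\to(\bar y^1,b)$. The equation $(g^1)^TMg^0=0$ gives $g_1^1=O(\theta)$, and so $\beta_1=O(\theta)$. It also gives $(d^2)^T(g^1-g^0)=0$.

The second and third components of $d^2/\theta$ therefore tend to $-\bar g_2^1\ne0$ and to $0$. The last orthogonality relation determines the limit of the first component. Thus $d^2/\theta$ tends to a nonzero multiple of $(\bar d^2,0)$, and $y^2\to(\bar y^2,b)$.

The vector $\bar g^2$ is nonzero and orthogonal to $\bar d^2$, whose second component is nonzero. Hence $\bar g_1^2\ne0$, and $Mg^2$ tends to a nonzero multiple of $e_1$. The plane spanned by $Mg^2$ and $d^2$ consequently tends to ${\rm span}\{e_1,e_2\}$.

Whatever $\beta_2$ is, the bounded vector $y^3-y^2$ lies in the plane spanned by $Mg^2$ and $d^2$. So $y_3^3\to b$, uniformly in $\beta_2$. For small $\theta$ we get $\|y^3\|_\omega\ge\sqrt2\,|y_3^3|>c\epsilon$. ∎

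These three methods thus admit no bound $C\epsilon^2$ in which $C$ and the allowed range of $\epsilon$ depend only on $n$ and $m$. This is consistent with [2], where the constants may depend on the conditioning.

### 4.3. Self-Concordant Functions

Let $G$ be a standard self-concordant function on a bounded open convex subset of $R^n$, $n\ge2$. That is, $G$ is convex and $C^3$, tends to infinity at the boundary, and satisfies $|\nabla^3G(x)[\xi,\xi,\xi]|\le2\|\xi\|_x^3$. In this subsection $\omega$, the norms and the method refer to $G$ in place of $F$.

We use the following facts [6, Theorems 4.1.6–4.1.8]. Let $r=\|y-x\|_x$, and let $h$ be as in (9).

- $(\nabla G(y)-\nabla G(x))^T(y-x)\ge r^2/(1+r)$.
- $G(y)-G(x)-\nabla G(x)^T(y-x)$ is at least $h(1+r)$, and is at most $h(1-r)$ if $r<1$.
- If $r<1$, then $(1-r)^2\nabla^2G(x)\preceq\nabla^2G(y)\preceq(1-r)^{-2}\nabla^2G(x)$.

The proof below uses the standard dyadic bound and Toeplitz example for triangular truncation; see [4]. Oswald [7] found a logarithm of the same origin in the Gauss–Seidel method.

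**PROPOSITION 4.3** (i) *If (1) holds for $G$ and $\epsilon\le1/6$, then $\|y^n-\omega\|_\omega\le78\lceil\log_2n\rceil\epsilon^2$.*

(ii) *For every $n\ge2$ there are a logarithmic barrier $G$ for two convex quadratic inequalities, starting points with $\epsilon\to0$, and directions satisfying (1), such that*
$$\liminf\frac{\|y^n-\omega\|_\omega}{\epsilon^2}\ge\frac{\log(n-1)-1}{3\pi}.$$

*Proof* (i) The second fact and (9) give (7), exactly as in Lemma 2.4. The third fact gives $\|\xi\|_v\le\|\xi\|_\omega/(1-\epsilon)$. Hence $\|y^k-v\|_v\le3\epsilon\le1/2$ for all $k$.

Normalize $\|d^k\|_v=1$, so that $\sigma\le3\epsilon$. On the ball $\|y-v\|_v\le3\epsilon$, the Hessian differs from $\nabla^2G(v)$ by at most $(1-3\epsilon)^{-2}-1\le18\epsilon$ in the operator norm induced by $\|\cdot\|_v$. For a block of indices $J=\{p+1,\dots,q\}$, put
$$\Delta_J=g^q-g^p-\nabla^2G(v)(y^q-y^p).$$
Then $\Delta_J$ is additive over adjacent blocks, and
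$$\sum_k(\Delta_J^Td^k)^2\le(18\epsilon)^2\|\nu_J\|^2 .$$
By (1) and the exactness of the searches,
$$\gamma_k=(g^n)^Td^k=\Delta_{\{k+1,\dots,n\}}^Td^k .\tag{17}$$

Halve $\{1,\dots,n\}$ repeatedly, in $\lceil\log_2n\rceil$ levels. The set $\{k+1,\dots,n\}$ is the disjoint union of the right halves of those blocks whose left half contains $k$. The blocks at any one level are disjoint, so each level contributes to $\gamma$ a vector of norm at most $18\epsilon\sigma$. Thus $\|\gamma\|\le54\lceil\log_2n\rceil\epsilon^2$.

With $D=\|y^n-\omega\|_\omega$, the first fact gives $D^2/(1+D)\le\|\gamma\|D/(1-\epsilon)$. By (7), $D\le\|\gamma\|/(1-\epsilon)^2$, which proves (i).

(ii) Put $N=n-1$, and define the symmetric $N\times N$ matrix $B$ by
$$B_{jj}=0,\qquad B_{jk}=\frac{2\sin(\pi(j-k)/2)}{\pi(j-k)}\quad(j\ne k).$$
Its entries are the Fourier coefficients of ${\rm sgn}(\cos\tau)$, so $\|B\|\le1$. Let $B^+$ be its strictly upper triangular part. The complex unit vector $\zeta_j=\mathrm i^{\,j}/\sqrt N$ gives
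$$\|B^+\|\ge|\zeta^*B^+\zeta|=\frac2\pi\sum_{l<N,\ l\text{ odd}}\Big(\frac1l-\frac1N\Big)\ge\frac{\log N-1}\pi .$$

For $(x_0,x)\in R\times R^N$, let
$$G=-\log\Big(1+x_0-\tfrac14x^T(I+B)x\Big)-\log\Big(1-x_0-\tfrac14x^T(I-B)x\Big).$$
Both inequalities are convex quadratic, so $G$ is standard self-concordant [6, Section 4.1], and its domain is bounded. Up to terms of order four,
$$G=x_0^2+\tfrac12\|x\|^2-\tfrac12x_0\,x^TBx .$$
In particular $\omega=0$.

Choose a real unit vector $\xi$ with $\|B^+\xi\|=\|B^+\|$. Let $v=a(1,\xi)$ with $a\downarrow0$, so that $\epsilon^2=3a^2$. Number the searches and the resulting points from $0$ to $N$. Obtain the directions by Gram–Schmidt orthonormalization of $e_0,\dots,e_N$ with respect to $\nabla^2G(v)$. Then $d^0$ is parallel to $e_0$, and $d^k=e_k+O(a)$ for $k\ge1$.

The Hessian at $0$ is diagonal. The search along $d^k$ therefore makes the $k$th coordinate $O(a^2)$ and changes the others by $O(a^2)$. Hence
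$$y^k-v=-a\big(1,\xi_{\{1,\dots,k\}}\big)+O(a^2),\qquad y^N=O(a^2).$$
Expanding the gradients in (17) about $v$, we find for $k\ge1$ that
$$(g^N)^Td^k=-a^2(B\xi)_k+a^2\big(B\xi_{\{1,\dots,k\}}\big)_k+O(a^3)=-a^2(B^+\xi)_k+O(a^3).$$
The left side equals $y_k^N+O(a^3)$. Thus $\|y^N\|_\omega\ge a^2\|B^+\|-O(a^3)$, and (ii) follows. ∎

## 5. CONCLUDING REMARKS

Since $9(1/20)^2<1/40$, one cycle of either method takes any point within distance $1/20$ of the analytic center to within distance $1/40$. Consider a path-following scheme in which a point within $1/40$ of one center always lies within $1/20$ of the next. It can use one cycle in place of each Newton step, with no additional shortening of the steps as $n$ grows. By Theorem 1.3, the directions can be found without evaluating a Hessian.

We do not claim an arithmetic saving over Newton's method. For dense data, the $n$ gradients of a cycle cost about as much as one Hessian, and our line searches are exact.

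The numerical constants are not claimed to be optimal. For fixed directions, (12) and Proposition 4.1 place the best constant as $\epsilon\to0$ between $1/\sqrt6$ and $3$ when $n\ge2$. Its exact value remains open, as does the question whether a method storing only a bounded number of vectors can satisfy a bound like that of Theorem 1.3.
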